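# Testing the Index Assumption in Black-Box Recommendation Systems: Optimal Query Complexity and Application to Surrogate Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate audits of recommenders assume that the system scores each item separately and displays the $m$ best of $n$ candidates. We ask how many black-box queries it takes to check this assumption when the scoring function is arbitrary. For corpora of independent items, we show that $O(\varepsilon^{-1}\log(m/\varepsilon))$ queries distinguish such a policy from one that differs from every such policy on an $\varepsilon$ fraction of corpora. The bound does not depend on $n$, on the features, or on the item distribution, although a single wrong item counts as a difference. We prove a matching lower bound: the complexity is $\Theta(\varepsilon^{-1}\log m)$ for $m^{-a}\le\varepsilon\le\varepsilon_0$, for any fixed $a<1/2$. Finally, we show that the unrestricted soft-top-$m$ surrogate is always within a factor 5 of the best index-policy.

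## Keywords

Auditing, recommender systems, index policies, property testing, agreement tests.

## 1 Introduction

An external auditor sees what a recommender displays, but not how it decides. Bazzaoui, Jonckheere, Le Merrer and Trédan [2] propose to fit a soft-top-$m$ surrogate to these decisions and to audit the surrogate. Their analysis assumes that the black box is an *index-policy*: it gives each item a score that depends only on the item's state, and recommends the $m$ highest scores. Diversity re-ranking, quotas and context-dependent promotion can all break this assumption.

We ask whether the assumption can itself be audited, and at what cost. Learning the index first is impossible, since it is an arbitrary function on an infinite state space. Watching independent corpora does not help: they share no state, so any record of them is consistent with some index. The auditor has to submit corpora of its own design. The black box may treat these differently from ordinary corpora, so its answers cannot be taken on trust.

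Our contributions are the following:

- We give a test that uses $O(\varepsilon^{-1}\log(m/\varepsilon))$ queries, whatever the corpus size (Theorem 1).
- We show that $\Omega(\varepsilon^{-1}\log m)$ queries are necessary in the range above, even for adaptive tests with two-sided error (Theorem 2). The slate size therefore sets the cost, and no fixed number of queries works for all slate sizes.
- We show that closeness to *some* index-policy implies closeness to the surrogate of [2], once its index is left unrestricted (Theorem 3).

## 2 Previous Work

Choice rules that fill a capacity according to a priority order have exact axiomatic characterizations [4, 9]. These axioms range over all menus and do not bound the cost of a test. Seshadri and Ugander [15] give lower bounds for testing a different property, independence of irrelevant alternatives, from passive observations of random choices.

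For $n=2$ and $m=1$, our problem amounts to testing whether a tournament is transitive. Bender and Ron [3] test acyclicity of dense digraphs with $\tilde O(\varepsilon^{-2})$ queries; see also Fox and Sudakov [12]. Chen, Fei and Patel [5] allow arbitrary distributions on pairs, at a cost that grows with the number of states. We know of no earlier test whose cost is independent of the menu size, and of no lower bound that grows with the slate size.

Our proofs build on several existing ideas. The test runs Hoare's selection algorithm [13] on comparisons that may be inconsistent, as pivoting does in [1]. Lemma 1 is a version of the direct product theorem of Dinur and Steurer [8], and its proof follows the outline of Dinur, Filmus and Harsha [7]. Using a search tree to certify an order, and hiding violations at a random dyadic scale, come from sortedness testing [10, 11]. Those results do not apply directly here. A search path depends on the very items whose comparisons must be verified, and one query can contain items at every scale.

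Theorem 3 extends the factor 5 of Coppersmith, Fleischer and Rudra [6] for tournaments, and of Perez [14] for a single winner, to all slate sizes. For pairwise choices, the link between likelihood fitting and win frequencies is known [16].

## 3 Problem Formulation

### 3.1 Black-Box Query Model

A corpus is a vector of $n$ states in $\mathcal S$. A policy $\pi$ is a deterministic measurable map that recommends exactly $m$ entries of each corpus. It may depend on the order of the entries. We assume $1\le m\le n/2$; the other case follows by taking complements.

Ordinary corpora have law $\mu^n$, where $\mu$ is atomless. This is one step of the model of [2], with independent states. We take $\mathcal S=[0,1]$, which covers feature vectors of any dimension by Borel isomorphism.

The auditor does not know $\mu$ but can sample from it. A *query* submits any corpus in $\mathcal S^n$, possibly with repeated states, and returns the recommended entries.

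### 3.2 The Index Test

A policy belongs to the class $\Pi$ of index-policies if, for some measurable $I:\mathcal S\to\mathbb R$, it always recommends $m$ entries of highest index. Ties are broken arbitrarily, and $I$ must have an atomless law under $\mu$. Without a condition on ties, a constant index would explain every policy. Let

$$\operatorname{dist}(\pi,\Pi)=\inf_{\pi'\in\Pi}\ \Pr_{X\sim\mu^n}\big(\pi(X)\ne\pi'(X)\big).$$

An *$\varepsilon$-test* decides between

$$H_0:\pi\in\Pi,\qquad H_1:\operatorname{dist}(\pi,\Pi)\ge\varepsilon,$$

with error probability at most $1/3$ under each hypothesis.

## 4 A Test of the Index Assumption

**Theorem 1.** *For all $1\le m\le n/2$ and $0<\varepsilon\le1/2$, there is an $\varepsilon$-test, valid for every atomless $\mu$, that makes $O(\varepsilon^{-1}\log(m/\varepsilon))$ queries. The implied constant is absolute.*

The test uses the black box to define an index implicitly, computes the top $m$ of a random corpus for that index, and compares the result with the actual recommendation. Set

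$$h=\lfloor n/2\rfloor,\qquad k=\lceil K\log(m/\varepsilon)\rceil,\qquad R=\lceil 40000/\varepsilon\rceil,$$

where $K$ is a large absolute constant. Let $M$ be the smallest multiple of $m$ that is at least $4(m+k)$. A *batch* is a list of $h$ states, and a *fresh* batch is an independent draw from $\mu^h$.

### 4.1 Comparison with a Pivot

For a state $z$ and a list $Y$ of at most $h$ states, the procedure $\operatorname{Cmp}(z,Y)$ works in rounds. Each round queries the unmarked entries of $Y$, completed to length $n$ by copies of $z$, and marks the recommended entries of $Y$. The procedure stops after the first round that recommends a copy of $z$.

It terminates for every policy. For an index-policy with no tie between $z$ and $Y$, it marks exactly the $t$ entries that beat $z$, in $1+\lfloor t/m\rfloor$ queries.

For a batch $Y$, let $F_z(Y)\in\{0,1\}^h$ be the marks obtained by shuffling $Y$ at random, applying $\operatorname{Cmp}$, and undoing the shuffle. Let $s=\lfloor h/4\rfloor$. The *check at $z$* makes two independent experiments, for $t=s$ and $t=s+1$. Each draws two batches of law $\mu^h$ that share their first $t$ entries and are otherwise independent. It raises an *alarm* if $F_z$ marks the shared entries differently.

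**Lemma 1.** *Let $h\ge4$, let $\pi$ be any policy, and suppose that the check at $z$ raises an alarm with probability $r$. There is a measurable $U\subset\mathcal S$ such that, for a fresh batch $Y$,*

$$\Pr\big(F_z(Y)\neq(\mathbf 1_U(Y_i))_{i\le h}\big)\le 90r.$$

### 4.2 The Pivot Tree

We define a random binary tree, whose nodes are constructed only when visited. A node $w$ has a better endpoint $a$, a worse endpoint $b$, and a pivot $z_w$. Its children $w1$ and $w0$ have endpoints $(a,z_w)$ and $(z_w,b)$. Both endpoints are absent at the root.

An entry of a batch is *inside* $w$ if $\operatorname{Cmp}(b,\cdot)$ marks it and $\operatorname{Cmp}(a,\cdot)$ does not. Conditions on absent endpoints are dropped.

- **Pivot.** Draw fresh batches until an entry is inside $w$. The first such entry is $z_w$.
- **Type.** Draw one more fresh batch, the *gauge*. The node is *large* if all its strict ancestors are large and the gauge has at least $k$ entries inside $w$. Otherwise it is *small*.

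If $h\ge4M$, the root pivot is instead chosen by a special rule, which removes the dependence on $n$. Draw $z\sim\mu$ and a fresh batch $Y$, and run $\operatorname{Cmp}(z,Y)$ for at most $M/m+1$ rounds. If round $M/m+1$ takes place and marks an entry, the first such entry is the pivot. Otherwise try again.

### 4.3 Verified Selection

Lemma 1 only covers batches of law $\mu^h$. A corpus whose search has reached a given node no longer has a product law. We therefore hide its relevant entries in an independent sample before comparing them.

A *trial* uses a new tree, a corpus $X\sim\mu^n$ and a reserve $W\sim\mu^{16h}$. It starts at the root, with all entries of $X$ and $W$ active and with $j=m$ places to fill. At node $w$ it proceeds as follows.

1. If $w$ is small, obtain the mark of each active entry $x$ of $X$ from $\operatorname{Cmp}(z_w,(x))$.
2. If $w$ is large, run the check at $z_w$. Fail if there is an alarm, or if $W$ has fewer active entries than $X$. Form a copy $W^w$ of $W$ whose first active entries are overwritten, in order, by the active entries of $X$. Cut each of $W$ and $W^w$ into 16 batches and apply $F_{z_w}$ to all 32. This gives marks to $W$ and, through $W^w$, to the active entries of $X$.
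3. Let $t$ be the number of marked active entries of $X$.
   - If $t>j$, deactivate all unmarked entries and move to $w1$.
   - If $t<j$, declare these $t$ entries winners, deactivate all marked entries, replace $j$ by $j-t$, and move to $w0$.
   - If $t=j$, declare these $t$ entries winners and stop.

The trial *passes* if it stops without failing and its winners are exactly $\pi(X)$.

**Lemma 2.** *If $\operatorname{dist}(\pi,\Pi)\ge\varepsilon$, a trial passes with probability at most $1-\varepsilon/20000$.*

**Lemma 3.** *If $\pi\in\Pi$, there is an event $G$ of probability at least $1-1/(10R)$ on which the trial passes. Its number of queries $Q$ satisfies $\mathbb E[Q\mathbf 1_G]\le C_1k$, for an absolute constant $C_1$.*

The test runs $R$ independent trials. It accepts if all of them pass within a total budget of $10C_1Rk$ queries, and rejects otherwise.

## 5 A Matching Lower Bound

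**Theorem 2.** *Let $\mu$ be uniform. There is an absolute constant $\varepsilon_0>0$ with the following properties.*

*(a) For each $0<a<1/2$ there are $c_a>0$ and $m_a$ such that, if $m_a\le m\le n/2$ and $m^{-a}\le\varepsilon\le\varepsilon_0$, every $\varepsilon$-test needs at least $c_a\varepsilon^{-1}\log m$ queries.*

*(b) For all $1\le m\le n/2$ and $\varepsilon\le\varepsilon_0$, every $\varepsilon$-test needs $\Omega(1/\varepsilon)$ queries.*

In the range of (a), Theorems 1 and 2 give the complexity $\Theta(\varepsilon^{-1}\log m)$.

The hard policy holds two nearly identical rankings and chooses between them according to where its cutoff falls. To notice this, the auditor must place two cutoffs in opposite halves of a block whose length it does not know. The choice of ranking is made slightly before the cutoff. This stops a carefully weighted corpus from probing many lengths at once.

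## 6 Application to the Surrogate Model

The soft-top-$m$ map has the form $\mathrm{st}_m(t)_i=(1+e^{-\kappa(t_i-b)})^{-1}$, where $\kappa>0$ is fixed and $b$ makes the coordinates sum to $m$. For $I\in L^2(\mu)$ and $X\sim\mu^n$, write $\sigma=\mathrm{st}_m(I(X_1),\dots,I(X_n))$. The penalized criterion of [2], with an unrestricted index, is

$$L^\lambda(I)=\mathbb E\Big[-\sum_{i\in\pi(X)}\log \sigma_i-\sum_{i\notin\pi(X)}\log(1-\sigma_i)\Big]+\lambda\|I\|_{L^2(\mu)}^2 .$$

Let $d(\pi,\pi')=\mathbb E|\pi(X)\setminus\pi'(X)|$ be the mean number of missed recommendations.

**Theorem 3.** *For every policy $\pi$ and all $\kappa,\lambda>0$, the criterion $L^\lambda$ has a unique minimizer $I^*$. Let $\pi^*$ recommend the top $m$ for $I^*$, with ties broken by the state. Then*

$$d(\pi,\pi^*)\le5\inf_{\pi'\in\Pi}d(\pi,\pi').$$

Suppose that an $\varepsilon$-test accepts $\pi$ with probability above $1/3$. Then $\operatorname{dist}(\pi,\Pi)<\varepsilon$, so the surrogate reproduces all but a $5\varepsilon$ fraction of the recommendations.

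## 7 Discussion

**Limits of the access model.** The test needs a deterministic black box, independent items, and the ability to submit several items with the same state. The lower bound also holds for auditors who cannot submit duplicates. We do not know whether they can attain it.

**Remaining gap.** When $\varepsilon$ is of order $m^{-1/2}$ or smaller, our bounds differ by a factor $O(\log(1/\varepsilon))$. We have not optimized constants or run experiments.

**Scope of the surrogate guarantee.** Theorem 3 concerns the population minimizer over all indexes. Whether a linear index in the observed features suffices is a separate question. Our test helps separate the two causes of a poor fit: after a correct rejection, no choice of item features can make the fit exact.

## 8 Conclusion

The index assumption behind surrogate audits can be checked without learning the index. The cost does not depend on the number of candidates or on their features. At any fixed small accuracy it is logarithmic in the slate size, and this is optimal. Extending the test to corpora shaped by past recommendations remains open.

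## A Proofs

### Proof of Lemma 1

Write $F=F_z(Y)$. The law of $(Y,F)$ is invariant under permutations of the positions.

Let $A=\{1,\dots,s\}$. Let $\beta(y)$ be the most likely value of $F_A$ given $Y_A=y$, and let $e(y)=\Pr(F_A\ne\beta(y)\mid Y_A=y)$. Two independent draws from a discrete law coincide with probability at most its largest atom. Hence $\mathbb E\,e(Y_A)\le r$.

For $b\in\{0,1\}$ and $i>s$, put

$$f_b(y,x)=\Pr\big(F_A=\beta(y),\,F_i=b\mid Y_A=y,\,Y_i=x\big).$$

This does not depend on $i$. Let $\phi(y,x)$ be a value of $b$ that maximizes $f_b(y,x)$, and let $f=f_0+f_1$.

In the experiment with $s+1$ shared entries, the probability of disagreeing only at the last shared entry is at most $r/(s+1)$, by symmetry. Thus $2\mathbb E[f_0f_1]\le r/(s+1)$. Where $f\ge1/2$ we have $\min(f_0,f_1)\le4f_0f_1$. Since $h-s\le3(s+1)$,

$$(h-s)\,\mathbb E\big[\min(f_0,f_1)\mathbf 1_{f\ge1/2}\big]\le6r.\tag{1}$$

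Given $Y_A=y$, the variables $f(y,Y_i)$, $i>s$, are conditional expectations of one indicator with respect to independent coordinates. Bessel's inequality gives $(h-s)\operatorname{Var}_x f(y,x)\le e(y)$. Their mean is $1-e(y)$. If $e(y)\le1/4$, Chebyshev's inequality therefore gives $(h-s)\,\mu\{x:f(y,x)<1/2\}\le16e(y)$. Hence

$$(h-s)\,\mathbb E\big[\min(f_0,f_1)\mathbf 1_{f<1/2,\ e\le1/4}\big]\le4r.\tag{2}$$

Also $\Pr(e(Y_A)>1/4)\le4r$ and $\Pr(F_A\ne\beta(Y_A))\le r$. With (1) and (2), a union bound gives

$$\Pr\big(\exists i\notin A:\ F_i\ne\phi(Y_A,Y_i)\big)\le15r.\tag{3}$$

The same holds for $A'=\{s+1,\dots,2s\}$. Let $J=\{2s+1,\dots,h\}$. With probability at least $1-30r$, we have $\phi(Y_A,Y_i)=\phi(Y_{A'},Y_i)$ for all $i\in J$. As $Y_{A'}$ is independent of $(Y_A,Y_J)$, this remains true with $Y_{A'}$ replaced by some fixed $y'$.

Set $U=\{x:\phi(y',x)=1\}$. By (3), $F_i=\mathbf 1_U(Y_i)$ for all $i\in J$, except with probability $45r$. Two permuted copies of $J$ cover all positions, which gives $90r$. ∎

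### Proof of Lemma 2

Fix all the randomness used to construct the tree. We prove the bound for each such choice.

**An index defined by the tree.** For a large node $w$, let $r_w$ be the alarm probability at $z_w$, and let $U_w$ be given by Lemma 1. For a small node, let $r_w=0$ and $U_w=\{x:\operatorname{Cmp}(z_w,(x))\text{ marks }x\}$. If the construction of a node never terminates, set $r_w=0$ and $U_w=\emptyset$ at that node and below it.

A state $x$ descends the tree by moving from $w$ to $w1$ if $x\in U_w$, and to $w0$ otherwise. Let $\mathcal S_w$ be the set of states that reach $w$. Let $\omega_1(x),\omega_2(x),\dots$ be the digits of the path of $x$, and put $I(x)=\sum_i3^{-i}\omega_i(x)$.

The *ideal run* applies step 3 to $X$, with marks given by membership in $U_w$. It gives no output if it meets a node whose construction does not terminate. Suppose that it outputs winners. At the first node separating a winner from a non-winner, the winner takes branch 1. So all winners have strictly larger $I$ than all non-winners.

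Break the ties of $I$ by the state and pass to quantiles. This gives an index with a uniform law, hence a policy in $\Pi$, which almost surely agrees with any output of the ideal run. Therefore

$$\Pr\big(\text{the ideal run outputs }\pi(X)\big)\le1-\varepsilon.\tag{4}$$

**Errors at one node.** Let $E_w$ be the event that the ideal run reaches $w$; we only consider nodes with $\Pr(E_w)>0$. Along the ideal run, define $W^w$ by taking the entries in $\mathcal S_w$ as active and overwriting as many as possible.

The event $E_w$ is determined by which entries of $X$ reach $w$ and where the others leave the path to $w$. Given this information, the entries of $X$ in $\mathcal S_w$ are independent with law $\mu(\cdot\mid\mathcal S_w)$. They overwrite entries of $W$ with the same conditional law. Thus, given $E_w$, both $W$ and $W^w$ have law $\mu^{16h}$.

Attach an independent check and independent shuffles to each large node. An *incident* at a large node $w$ of the ideal run is an alarm, or a disagreement with $U_w$ in one of the 32 batches. Small nodes have no incidents. By Lemma 1,

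$$\Pr(\text{incident at }w\mid E_w)\le(1+32\cdot90)\,r_w=2881\,r_w.\tag{5}$$

Until the first incident, the real trial follows the ideal run or has already failed.

**Errors along the path.** Let $\gamma_w$ be the probability, given $E_w$, that no incident occurs before $w$. An alarm with no incident at an earlier node prevents the trial from passing. These events are disjoint for different nodes, so

$$\rho:=\sum_w\Pr(E_w)\,\gamma_w r_w\le1-\Pr(\text{pass}).$$

Call $w$ *reliable* if $\gamma_v\ge1/2$ for $v=w$ and for all its ancestors $v$. By (5), an incident occurs at a reliable node with probability at most $5762\rho$.

Given that the run reaches a minimal unreliable node, an earlier incident has probability above $1/2$, and it occurs at a reliable node. A run meets at most one minimal unreliable node. So it meets one with probability at most $2\cdot5762\rho$.

Incidents therefore have total probability at most $17286\rho$. By (4),

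$$\Pr(\text{pass})\le1-\varepsilon+17286\,(1-\Pr(\text{pass})),$$

and the lemma follows. ∎

### Proof of Lemma 3

Identify each state with its quantile for the true index, smaller values being better. Samples are then uniform on $[0,1]$. Almost surely all comparisons are correct and there is no alarm. The trial is then Hoare's selection algorithm, and it can fail only if the reserve is too small.

Each node $w$ corresponds to an interval, its *cell*, of length $\delta_w$. Call a node *ordinary* unless it is a root built by the special rule. The pivot of an ordinary node is uniform in its cell. Let $\tau$ and $\tau+g$ be the $m$-th and $(m+1)$-th smallest entries of $X$. The search stops when a pivot falls between them. We analyze its path as if it were never interrupted. This path is independent of $W$ and of the gauges.

Fix $X$ and the first ordinary cell, of length $\delta_*$. At each ordinary node, the search stops with probability $g/\delta_w$. The next length, taken as zero after stopping, has mean at most $3\delta_w/4$. All visited lengths are at least $g$. Summing over the ordinary nodes visited, we get

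$$\mathbb E\sum_w\delta_w\le4\delta_*,\qquad \mathbb E\sum_w\frac1{\delta_w}\le\frac1g,\qquad \mathbb E\sum_w1=O\Big(1+\log\frac{\delta_*}g\Big).\tag{6}$$

**The event $G$.** We require four conditions.

1. $g\ge1/(20Rn)$.
2. If $h\ge4M$, the root pivot lies in $(\tau+g,\,4M/h]$.
3. Every interval of length $\delta$ in $[0,\min(1,4M/h)]$ contains at most $2n\delta+k$ entries of $X$.
4. At each node of the path, the gauge has fewer than $k$ entries inside if $h\delta_w<k/2$, and at least $k$ if $h\delta_w>2k$. If $h\delta_w\ge k/2$, the cell contains at least $8h\delta_w$ entries of $W$.

The density of $g$ is at most $n$, so condition 1 fails with probability at most $1/(20R)$. Below, $c>0$ denotes an absolute constant.

For condition 2, an attempt of the special rule succeeds when $z$ has rank at least $M+2$ among $h+1$ points. This has probability at least $1/2$ and is independent of their order statistics. The pivot then has rank in $(M,M+m]$. By Chernoff's bound, except with probability $O(e^{-cM})$, it lies in $[M/(2n),4M/h]$ and $X$ has at least $M/4>m$ entries below $M/(2n)$.

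For condition 3, round the intervals outward to multiples of $1/n$. Chernoff's bound on the resulting $O(M^2)$ intervals gives failure probability $O(M^2e^{-ck})$.

Under conditions 1 and 2 we have $\delta_*\le4M/h$. By (6), the path has mean length $O(\log(MR))=O(k)$. Condition 4 fails at a given node with probability $O(e^{-ck})$, hence on the path with probability $O(ke^{-ck})$.

For $K$ large enough, these bounds give $\Pr(G)\ge1-1/(10R)$.

On $G$, every large node has $h\delta_w\ge k/2$. Since $n\le3h$, it has at most $2n\delta_w+k\le8h\delta_w$ active entries of $X$; at the root this bound is immediate. The reserve is large enough, and the trial passes.

**Cost of individual comparisons.** On $G$, the first small node has $h\delta_w\le2k$, hence at most $13k$ active entries of $X$. Given the history of the search, the $\nu$ active entries and the next pivot are independent and uniform in the cell. The next number of active entries, taken as zero after stopping, has mean

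$$\frac1{\nu+1}\Big(\sum_{t=0}^{j-1}(\nu-t)+\sum_{t=j+1}^{\nu}t\Big)=\frac\nu2+\frac{j(\nu-j)}{\nu+1}\le\frac{3\nu}4.$$

Step 1 therefore contributes $O(k)$ to $\mathbb E[Q\mathbf 1_G]$.

**Cost of batch comparisons.** The special root contributes $O(M/m)=O(k)$.

Now fix $X$ and the special pivot, if any, satisfying conditions 1 and 2. At an ordinary node, the pivot and the endpoints are at most $\tau+\delta_w$. A comparison on a fresh batch, or on a batch of $W$, has mean cost at most $1+h(\tau+\delta_w)/m$. The same holds for $W^w$, since overwritten entries stay in the cell. The node uses $O(1+1/(h\delta_w))$ batches on average. By Wald's identity and (6), the total mean cost is

$$O\Big(\Big(1+\frac{h\tau}m\Big)\Big(k+\frac1{hg}\Big)+\frac Mm\Big).$$

Finally, $\mathbb E[\tau\mid g]=(1-g)m/n$, and the density bound on $g$ gives

$$\mathbb E\Big[\frac{\mathbf 1_{g\ge1/(20Rn)}}{hg}\Big]\le\frac nh\big(1+\log(20R)\big)=O(k).$$

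Hence $\mathbb E[Q\mathbf 1_G]=O(k)$. ∎

### Proof of Theorem 1

The budget is $10C_1Rk=O(\varepsilon^{-1}\log(m/\varepsilon))$. Under $H_1$, Lemma 2 bounds the acceptance probability by $(1-\varepsilon/20000)^R\le e^{-2}$.

Under $H_0$, the event $G$ holds in all trials with probability at least $0.9$. By Lemma 3 and Markov's inequality, the probability that this happens and the budget is exceeded is at most $0.1$. The test thus accepts with probability at least $0.8$. ∎

### Proof of Theorem 2

We begin with (a). Let $\Lambda=\lfloor m^{(1-2a)/10}\rfloor$ and $\eta=C_2\varepsilon$, where $C_2$ is an absolute constant fixed below and $\varepsilon_0\le\min(1/8,1/C_2)$. Terms $o(1)$ refer to $m\to\infty$, uniformly in $n$ and $\varepsilon$.

**The two policies.** Cut $\mathcal S$ into $N$ equal *bins*, where $N$ is very large. Each bin will receive a *position* in $[0,1]$. Entries are ranked by the position of their bin, smaller being better, then by state, then by their place in the corpus.

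The *null policy* draws independent uniform positions $v$ and recommends the first $m$ entries. It belongs to $\Pi$.

The *alternative policy* is drawn as follows.

- Choose uniformly a dyadic length $\ell/n$ with $\Lambda^3\le\ell\le\Lambda^4$. There are at least $\lfloor\log_2\Lambda\rfloor$ choices. Cut the position space into *blocks* of that length.
- Declare each block *faulty* with probability $\eta$, and each bin *special* with probability $\Lambda^{-2}$, all independently.
- Draw independent uniform positions $v_1$. For each special bin in a faulty block, draw a second position $v_2$ independently and uniformly in that block. For all other bins, set $v_2=v_1$.

Given a corpus, its *boundary block* $B$ is the block containing its $m$-th position. Let $j\ge1$ be $m$ minus the number of entries in earlier blocks. Both are the same under $v_1$ and $v_2$. The *anchor* is the $(j-\lfloor j/\Lambda\rfloor)$-th non-special entry in $B$. The *view* is 2 if the anchor exists and lies in the right half of $B$, and is 1 otherwise. In view $i$, the policy recommends the first $m$ entries under $v_i$.

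We use the following consequence of the definition, valid under either ranking:

> $(\ast)$ If at most $j/\Lambda$ of the first $j$ entries in $B$ are special, the anchor exists and its rank in the corpus lies in $[m-\lfloor j/\Lambda\rfloor,\ m]$.

**The policies are hard to distinguish.** Condition on $\ell$, the faulty blocks, the special bins, the block of each bin, and all positions except those of special bins in faulty blocks. These data determine the boundary block and the view of every corpus. The answer depends in addition only on the positions of the special bins of that block, in that view. These arrays of positions are independent and uniform across blocks and views.

Couple the two policies by drawing such an array when its block is first a boundary block, and using it also for $v$. The answers coincide until a *conflict*, meaning two queries with the same faulty boundary block and different views. The total variation distance between transcripts is therefore at most the probability of a conflict when the test interacts with the null policy.

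In that experiment, $\ell$, the faulty blocks and the special bins are drawn independently of $v$. Fix $v$ and the test's randomness. This fixes its $q$ queries.

Call a query *exceptional* if its boundary block is faulty and the hypothesis of $(\ast)$ fails under $v$. The first $j$ entries in $B$ contain $j/\Lambda^2$ special entries on average, even when states are repeated. By Markov's inequality, a query is exceptional with probability at most $\eta/\Lambda$.

The *landmarks* of a query are the positions of its entries of rank $m+1-\Lambda^t$, for integers $t\ge0$ with $\Lambda^t\le m$. They do not depend on $\ell$. The $q$ queries have at most $P=q(1+\log_\Lambda m)=O_a(q)$ landmarks.

Consider a non-exceptional query with faulty boundary block $B$. Choose $t$ with $\Lambda^t\le j<\Lambda^{t+1}$. Then

$$\lfloor j/\Lambda\rfloor\le\Lambda^t-1\le j-1.$$

The landmarks of ranks $m+1-\Lambda^t$ and $m$ thus lie in $B$, and by $(\ast)$ the anchor lies between them. So the half of $B$ that contains the anchor also contains a landmark.

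A conflict between non-exceptional queries therefore requires a faulty block with landmarks in both halves. A set of at most $P$ points meets both halves of fewer than $P$ dyadic intervals, over all lengths, since these intervals are the branching nodes of a binary tree with at most $P$ leaves. Each of them is a faulty block with probability at most $\eta/\lfloor\log_2\Lambda\rfloor$. The total variation distance is at most

$$\frac{q\eta}\Lambda+\frac{P\eta}{\lfloor\log_2\Lambda\rfloor}=O_a\Big(\frac{q\varepsilon}{\log m}\Big).\tag{7}$$

**The alternative is far from $\Pi$.** Fix the alternative policy and a faulty block $B$. Let $D_1$ be the set of states in special bins with $v_1$ in the first eighth of $B$ and $v_2$ in the last eighth. Define $D_2$ by exchanging $v_1$ and $v_2$. For $X\sim\mu^n$, let $E_i(B)$ be the event that:

- $X$ has entries in both $D_1$ and $D_2$;
- its boundary block is $B$ and its view is $i$;
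- its $m$-th position under $v_i$ lies outside the first and last eighths of $B$.

On $E_i(B)$, the policy recommends every entry in $D_i$ and none in $D_{3-i}$.

The event is unchanged when an entry in $D_1$ or $D_2$ is replaced by another state of the same set. Given $E_i(B)$, the first-listed entries $x_1\in D_1$ and $x_2\in D_2$ are therefore independent and uniform in these sets.

Take any policy in $\Pi$, with index $I$, and let $\theta=\Pr(I(x_1)>I(x_2))$. It disagrees with $\pi$ with probability at least $1-\theta$ given $E_1(B)$, and at least $\theta$ given $E_2(B)$. The events $E_i(B)$ are all disjoint, so

$$\operatorname{dist}(\pi,\Pi)\ge\sum_{B\text{ faulty}}\min_{i=1,2}\Pr(E_i(B)).\tag{8}$$

Condition on $\ell$ and the faulty blocks, and let $N\to\infty$. By the law of large numbers for V-statistics, $\Pr(E_i(B))$ converges in probability to its value in the model where the $n$ entries draw their positions and special status independently. We bound that value for faulty blocks contained in

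$$H=[m/n,\ (m+\sqrt m)/n].$$

The $m$-th position $\tau$ under $v_i$ has law $\operatorname{Beta}(m,n-m+1)$. By Stirling's formula and $m\le n/2$, its density is $\Omega(n/\sqrt m)$ on $H$. With probability $\Omega(\ell/\sqrt m)$, its relative location in $B$ is therefore in $[1/4,3/8]$ if $i=1$, or in $[5/8,3/4]$ if $i=2$.

Given such a $\tau$, the other positions are $m-1$ uniform points on $[0,\tau]$ and $n-m$ uniform points on $[\tau,1]$. Both intensities are $(1+o(1))n$. With probability $1-o(1)$, the following all hold:

- $j\le\ell$, and at least $\ell/10$ entries lie in $[\tau-\ell/(8n),\tau]$, by Chernoff's bound;
- at most $j/\Lambda$ of the first $j$ entries in $B$ are special, by Markov's inequality;
- $D_1$ and $D_2$ both contain entries, since each count is binomial with mean $(1+o(1))\ell/(64\Lambda^2)\to\infty$.

By $(\ast)$, the anchor then precedes $\tau$ by at most $\ell/\Lambda<\ell/10$ ranks. It lies in the same half of $B$ as $\tau$, so the view is $i$ and $E_i(B)$ holds. Thus each faulty block in $H$ contributes $\Omega(\ell/\sqrt m)$ to (8), with an absolute constant.

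There are at least $\sqrt m/(2\ell)$ blocks in $H$. Since $\varepsilon\sqrt m/\ell\ge m^{1/2-a}/\Lambda^4\ge\Lambda$, at least $\eta\sqrt m/(4\ell)$ of them are faulty with probability $1-o(1)$. The sum in (8) is then $\Omega(\eta)$. Taking $C_2$, then $m_a$, then $N$ large enough, we get $\operatorname{dist}(\pi,\Pi)\ge\varepsilon$ with probability at least $0.9$.

The acceptance probabilities of an $\varepsilon$-test on the two random policies must differ by at least $2/3-1/3-0.1>1/5$. With (7), this proves (a).

**Part (b).** Start from the policy with index $I(x)=x$. Corrupt each ordered $n$-tuple of bins independently with probability $4\varepsilon$. On corrupted tuples, recommend the $m$ lowest entries.

Draw $X$ and exchange its first two entries. As $N\to\infty$, the probability that exactly one of the two corpora is corrupted converges in probability to $8\varepsilon(1-4\varepsilon)\ge4\varepsilon$. An index-policy almost surely recommends the same states in both, and so errs on one of them. For large $N$, the distance to $\Pi$ is therefore at least $\varepsilon$ with probability at least $0.9$.

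A test with $q$ queries meets a corrupted tuple with probability at most $4\varepsilon q$. Hence $q\ge1/(20\varepsilon)$. ∎

### Proof of Theorem 3

**The surrogate ranks by exposure.** Let $A\in\{0,1\}^n$ be the indicator of $\pi(X)$. As a function of the score vector $t$, the loss equals

$$\min_b\sum_i\Big(\log\big(1+e^{\kappa(t_i-b)}\big)-\kappa A_i(t_i-b)\Big).$$

It is convex, with bounded gradient $\kappa(\mathrm{st}_m(t)-A)$. So $L^\lambda$ is continuous and strongly convex on $L^2(\mu)$, and has a unique minimizer $I^*$.

Define the *exposure* $p(x)=\frac1n\sum_i\Pr(A_i=1\mid X_i=x)$, and let

$$\Gamma(t)=\mathbb E\,\mathrm{st}_m\big(t,I^*(X_2),\dots,I^*(X_n)\big)_1.$$

The function $\Gamma$ is increasing. The first-order condition reads

$$p(x)=\Gamma(I^*(x))+\frac{2\lambda}{\kappa n}I^*(x)\qquad\mu\text{-almost everywhere}.$$

Hence $I^*$ and $p$ induce the same order.

**Comparing exposures.** Let $\pi'\in\Pi$. Let $u$ and $u^*$ be the uniform quantile maps of $\pi'$ and $\pi^*$, smaller values being better. Let $\psi(t)$ be the probability that the $m$-th smallest of $n-1$ uniform variables exceeds $t$. The exposures of $\pi'$ and $\pi^*$ are $\psi\circ u$ and $\psi\circ u^*$. By Jensen's inequality,

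$$n\|p-\psi\circ u\|_1\le2d(\pi,\pi').$$

The functions $\psi\circ u^*$ and $\psi\circ u$ have the same law, and the first is ordered like $p$. Monotone coupling minimizes $L^1$ distance, so $\|p-\psi\circ u^*\|_1\le\|p-\psi\circ u\|_1$. Therefore

$$n\|\psi\circ u-\psi\circ u^*\|_1\le4d(\pi,\pi').\tag{9}$$

**From exposures to slates.** Let $\tau$ and $\tau^*$ be the $(m+1)$-th smallest values of $u$ and $u^*$ on $X$. If $\tau\le\tau^*$, each entry of $\pi'(X)\setminus\pi^*(X)$ satisfies $u<\tau\le u^*$. Otherwise, each entry of $\pi^*(X)\setminus\pi'(X)$ satisfies $u^*<\tau^*\le u$. These two differences have the same size.

For a given entry, $u<\tau\le u^*$ holds exactly when the $m$-th smallest $u$-value of the other entries lies in $(u,u^*]$. This has probability $\mathbb E(\psi\circ u-\psi\circ u^*)_+$. Summing over the entries and the two cases gives

$$d(\pi',\pi^*)\le n\|\psi\circ u-\psi\circ u^*\|_1.$$

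With (9) and the triangle inequality, $d(\pi,\pi^*)\le5d(\pi,\pi')$. ∎
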